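\documentclass[a4paper,10pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\proof}{\noindent {\bf Proof. }}
\newcommand{\eproof}{\hfill $\square$\medskip}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\Sf}{\boldsymbol{S}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of the asymptotic ensemble stabilizability\\ of the Bloch equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chittaro and Gauthier proved that a finite ensemble of non-interacting half-spins with pairwise distinct Larmor frequencies is stabilized to the ``down'' position by feeding back its total transverse magnetization, and that the basin of attraction is open and dense. We give a short proof of this theorem, based on one inequality for an explicit quadratic form. Applied to a solution, the inequality shows that every spin tends to a pole. Applied to the difference of two solutions, it shows that almost no solution leaves a spin at the north pole. The proof uses no invariance principle, no spectral analysis and no stable manifold theorem. It allows arbitrary positive weights in the feedback and gives an explicit local exponential rate.

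The theorem of the same authors for countably many distinct frequencies, which concerns a sequence of truncated feedbacks and a residual set of initial conditions, follows in a few lines.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In ensemble control, a single input has to steer a whole family of systems that differ by the value of a parameter. The standard example comes from NMR: half-spins precess about a static magnetic field, each at its own Larmor frequency, and all of them feel the same transverse control field. The controllability of this model was studied by Li and Khaneja \cite{LK} and by Beauchard, Coron and Rouchon \cite{BCR}.

Feedback laws for such systems are usually of the damping type introduced by Jurdjevic and Quinn \cite{JQ}. They were used in \cite{Alt} for coupled spins and in \cite{Ryan} for finitely many oscillators. For a continuum of spins, a local stabilization result is proved in \cite{BPR}. Recent work on feedback for infinite ensembles of linear systems can be found in \cite{BC,SW}.

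This paper is about the main result of Chittaro and Gauthier \cite[Theorem~1]{CG}: for finitely many spins with distinct frequencies, the feedback given by the total transverse magnetization makes the ``down'' position asymptotically stable, with an open and dense basin of attraction. The only earlier proof we know of is the original one. It first combines La~Salle's principle with a Vandermonde determinant to show that each spin tends to a pole. It then studies the spectrum of the linearization at the $2^p$ equilibria of an ensemble of $p$ spins, proving that they are all hyperbolic. Finally, it applies the Hadamard--Perron theorem at the saddles.

We replace these three steps by one inequality (Lemma~\ref{lem:key}) for the quadratic form
\[
H(\eta)=\sum_{j\neq k}\frac{\bar\eta_j\,\eta_k}{i(e_k-e_j)},
\]
where the $e_j$ are the frequencies. The inequality holds whatever the latitudes of the spins, so it can be used both globally and near each equilibrium. Globally, it gives a strict Lyapunov function. Near an equilibrium, it gives a quantity that is non-increasing along the difference of two solutions. Since $H$ has no diagonal terms, it follows that two initial conditions that differ only in one ``up'' spin cannot both remain near the equilibrium. Fubini's theorem then finishes the proof.

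The argument works for any positive weights in the feedback. It shows that the basin has full measure and gives an explicit local rate of convergence. From the weighted statement we also deduce \cite[Theorem~3]{CG}, on the approximate stabilization of countably many spins with distinct frequencies by truncated feedbacks.

The general devices we use are known. Making a weak Lyapunov function strict by a correction term is classical for Jurdjevic--Quinn systems \cite{FP,MM}. Correctors obtained by dividing by differences of eigenvalues occur as compensating matrices for dissipative hyperbolic systems \cite{SK}, and $H$ is the form in the generalized Hilbert inequality \cite{MV}. Indefinite forms that are monotone along pairs of orbits are the Lyapunov functions of two variables of \cite{Lew} and the cone conditions of \cite{Zgl}. Pulling back a local null set by the dynamics is the usual way to show that saddles are avoided, see for instance \cite{Lee}. Our contribution is to observe that, for the Bloch ensemble, one explicit form does all the work. No result of these papers, or of \cite{CG}, is used in the proofs.

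Section~\ref{sec:statement} fixes the notation. Section~\ref{sec:finite} treats finite ensembles and Section~\ref{sec:countable} countable ones.

\section{Statement of the problem}\label{sec:statement}

Let $\mathcal{E}=\{e_j\}_j$ be a finite or countable family of pairwise distinct real numbers. The $j$-th spin is a point $X_j=(x_j,y_j,z_j)$ of the unit sphere $S^2$, and obeys the Bloch equation
\begin{equation}\label{eq:bloch}
\begin{pmatrix}\dot x_j\\ \dot y_j\\ \dot z_j\end{pmatrix}
=
\begin{pmatrix}
0&-e_j&u_2\\
e_j&0&u_1\\
-u_2&-u_1&0
\end{pmatrix}
\begin{pmatrix}x_j\\ y_j\\ z_j\end{pmatrix},
\end{equation}
with a control $\uu=(u_1,u_2)$ that does not depend on $j$. The state of the ensemble is $\bX=\{X_j\}_j\in\Sf=\prod_j S^2$. We equip $\Sf$ with the product of the normalized area measures. The problem is to steer the ensemble to the state $\bX^-$ in which every spin equals $(0,0,-1)$.

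Given an integer $p\geq1$ and weights $a_1,\dots,a_p>0$, we consider the feedback
\begin{equation}\label{eq:control}
u_1=\sum_{j=1}^p a_jy_j,\qquad u_2=\sum_{j=1}^p a_jx_j .
\end{equation}
In \cite{CG}, the weights are $a_j=1$ for finite ensembles and $a_j=2^{-j}$ for countable ones.

\section{Finite dimensional case}\label{sec:finite}

Here $\mathcal{E}=\{e_1,\dots,e_p\}$. The closed-loop system \eqref{eq:bloch}-\eqref{eq:control} is a smooth vector field on the compact manifold $\Sf$, so its flow $\phi^t$ is a group of diffeomorphisms. Let $\mathcal{I}$ be the set of the $2^p$ states in which every spin is at a pole. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the associated operator norm, $a=(a_1,\dots,a_p)$ and $\alpha=\min_j a_j$.

For $\eta\in\CC^p$ and $z\in[-1,1]^p$, define $s(\eta)\in\CC$ and $A_z\eta\in\CC^p$ by
\[
s(\eta)=\sum_{j=1}^p\eta_j,\qquad (A_z\eta)_j=ie_j\eta_j+a_jz_j\,s(\eta).
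\]
In the variables $\xi_j=a_j(x_j+iy_j)$ we have $s(\xi)=u_2+iu_1$, and the closed-loop system reads
\begin{equation}\label{eq:closed}
\dot\xi=A_z\xi,\qquad a_j\dot z_j=-\re\big(\overline{s(\xi)}\,\xi_j\big).
\end{equation}
Summing the equations for the $z_j$ gives the weak Lyapunov function of \cite{CG}, up to a constant:
\begin{equation}\label{eq:V}
V=\sum_{j=1}^p a_j(1+z_j)=\frac12\sum_{j=1}^p a_j\,|X_j-(0,0,-1)|^2,\qquad \dot V=-|s(\xi)|^2 .
\end{equation}

Let $P$ be the Hermitian matrix with $P_{jj}=0$ and $P_{jk}=1/(i(e_k-e_j))$ for $j\neq k$. This is the only place where we need the frequencies to be distinct. Set
\[
H(\eta)=\sum_{j,k}P_{jk}\,\bar\eta_j\eta_k\in\mathbb{R},\qquad b=\|P\|\,|a|,\qquad \kappa=1+2b^2 .
\]
We denote by $DH(\eta)[f]$ the real derivative of $H$ at $\eta$ in the direction $f$.

\begin{lemma}\label{lem:key}
For every $\eta\in\CC^p$ and every $z\in[-1,1]^p$,
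\[
DH(\eta)[A_z\eta]\leq\kappa\,|s(\eta)|^2-\tfrac12|\eta|^2 .
\]
\end{lemma}

\proof
The free rotation $(ie_j\eta_j)_j$ contributes exactly
\[
\sum_{j\neq k}P_{jk}\,i(e_k-e_j)\,\bar\eta_j\eta_k=\sum_{j\neq k}\bar\eta_j\eta_k=|s(\eta)|^2-|\eta|^2 .
\]
The remaining vector $(a_jz_js(\eta))_j$ has norm at most $|a|\,|s(\eta)|$. Its contribution is therefore at most $2b\,|\eta|\,|s(\eta)|\leq\frac12|\eta|^2+2b^2|s(\eta)|^2$.
\eproof

We first apply the inequality to a single solution.

\begin{lemma}\label{lem:one}
The function $L=\kappa V+H(\xi)$ satisfies, on the whole of $\Sf$,
\begin{equation}\label{eq:L}
\tfrac12V\leq L\leq2\kappa V,\qquad \dot L\leq-\tfrac12|\xi|^2 .
\end{equation}
Every solution of \eqref{eq:bloch}-\eqref{eq:control} converges to a point of $\mathcal{I}$ as $t\to+\infty$.
\end{lemma}

\proof
From $|\xi_j|^2=a_j^2(1-z_j)(1+z_j)$ we get $|\xi|^2\leq2|a|V$, hence $|H(\xi)|\leq2bV$. Since $\kappa-2b=\frac12+2(b-\frac12)^2\geq\frac12$, the bounds on $L$ follow. The bound on $\dot L$ follows from \eqref{eq:closed}, \eqref{eq:V} and Lemma~\ref{lem:key}.

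By \eqref{eq:L}, $|\xi|^2$ is integrable on $[0,+\infty)$ along any solution. By \eqref{eq:closed}, so is each $\dot z_j$, and thus $z_j$ has a limit. Then $|\xi_j|^2=a_j^2(1-z_j^2)$ has a limit too, and integrability forces it to be $0$.
\eproof

\subsection{Comparison of two solutions}

We now apply the same inequality to the difference of two solutions.

\begin{lemma}\label{lem:two}
For every $\bQ\in\mathcal{I}\setminus\{\bX^-\}$, the set of initial conditions whose solution converges to $\bQ$ has measure zero.
\end{lemma}

\proof
Let $\sigma\in\{-1,1\}^p$ be the vector of the $z$-coordinates of $\bQ$, and fix $m$ with $\sigma_m=1$. On the product of the open hemispheres $\{\sigma_jz_j>0\}$, the map $\xi$ is a chart centered at $\bQ$, with $z_j=\sigma_j(1-|\xi_j|^2/a_j^2)^{1/2}$. In this chart
\[
\dot\xi=A_\sigma\xi+R(\xi),\qquad R_j(\xi)=a_j(z_j-\sigma_j)\,s(\xi),
\]
where $R$ is smooth and $DR(0)=0$. Consider the quadratic form
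\[
q(\eta)=H(\eta)-\frac\kappa2\sum_{j=1}^p\frac{\sigma_j}{a_j}|\eta_j|^2 .
\]
Since $\sum_j\frac{\sigma_j}{a_j}\re\big(\bar\eta_j(A_\sigma\eta)_j\big)=|s(\eta)|^2$, Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:q}
Dq(\eta)[A_\sigma\eta]\leq-\tfrac12|\eta|^2 .
\end{equation}
Take $C>0$ with $|Dq(\eta)[f]|\leq C|\eta||f|$ for all $\eta,f$. Then take $r\in(0,\alpha)$ so small that $R$ is $\frac1{2C}$-Lipschitz on the ball $\{|\xi|\leq r\}$. Let $\mathcal{N}$ be the corresponding compact neighborhood of $\bQ$, and define the compact set
\[
\mathcal{Z}=\{\bX\in\Sf:\ \phi^t(\bX)\in\mathcal{N}\ \text{ for all }t\geq0\}.
\]

Consider two solutions starting at $\bX,\bX'\in\mathcal{Z}$, with coordinates $\xi(t),\xi'(t)$, and put $\eta=\xi-\xi'$. By \eqref{eq:q},
\[
\frac{d}{dt}\,q(\eta)=Dq(\eta)\big[A_\sigma\eta+R(\xi)-R(\xi')\big]\leq-\tfrac12|\eta|^2+\tfrac12|\eta|^2=0 .
\]
As $\mathcal{N}\cap\mathcal{I}=\{\bQ\}$, both solutions converge to $\bQ$ by Lemma~\ref{lem:one}. Thus $q(\eta(t))$ is non-increasing and tends to $0$, so that
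\begin{equation}\label{eq:cone}
q(\eta(0))\geq0 .
\end{equation}
Suppose that $X_j=X_j'$ for all $j\neq m$. Since $P_{mm}=0$, we have $q(\eta(0))=-\kappa|\eta_m(0)|^2/(2a_m)$, and \eqref{eq:cone} forces $\bX=\bX'$.

So each sphere obtained by fixing all spins but the $m$-th contains at most one point of $\mathcal{Z}$. By Fubini's theorem, $\mathcal{Z}$ has measure zero. Every initial condition whose solution converges to $\bQ$ lies in $\bigcup_{n\in\mathbb{N}}\phi^{-n}(\mathcal{Z})$, and this set has measure zero because each $\phi^{-n}$ is a diffeomorphism.
\eproof

The following statement contains \cite[Theorem~1]{CG}, which corresponds to $a_1=\dots=a_p=1$.

\begin{theorem}\label{th:finite}
Let $e_1,\dots,e_p$ be pairwise distinct and let $a_1,\dots,a_p>0$. Then $\bX^-$ is an asymptotically stable equilibrium of \eqref{eq:bloch}-\eqref{eq:control}, and its basin of attraction $\mathcal{B}$ is open, dense and of full measure in $\Sf$. Moreover, if $V(\bX)<\alpha$, then
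\begin{equation}\label{eq:rate}
V(\phi^t(\bX))\leq4\kappa\,\exp\Big(-\frac{\alpha t}{4\kappa}\Big)\,V(\bX)\qquad\text{for all }t\geq0 .
\end{equation}
\end{theorem}

\proof
The open set $\{V<\alpha\}$ is forward invariant by \eqref{eq:V}. On it all the $z_j$ are negative, so $|\xi|^2\geq\alpha V$. Then \eqref{eq:L} gives $\dot L\leq-\alpha L/(4\kappa)$, and hence \eqref{eq:rate}. As $V$ is comparable to the squared distance from $\bX^-$, this equilibrium is exponentially stable, and $\mathcal{B}=\bigcup_{t\geq0}\phi^{-t}(\{V<\alpha\})$ is open.

By Lemmas~\ref{lem:one} and~\ref{lem:two}, $\Sf\setminus\mathcal{B}$ has measure zero. In particular, $\mathcal{B}$ is dense.
\eproof

\begin{remark}
The proof in \cite{CG} also shows that $\Sf\setminus\mathcal{B}$ is a finite union of immersed manifolds of codimension at least $2$. Smoothness is not part of the theorem and we do not prove it, but the codimension can be read from \eqref{eq:cone}. Split $\eta(0)=\eta^++\eta^-$ according to the signs $\sigma_j$. Then \eqref{eq:cone} implies
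\[
\Big(\frac{\kappa}{2|a|}-\|P\|\Big)|\eta^+|^2\leq\Big(\frac{\kappa}{2\alpha}+\|P\|\Big)|\eta^-|^2 ,
\]
and the coefficient on the left is positive because $\kappa>2b$. So $\mathcal{Z}$ is a Lipschitz graph over a subset of the space of the ``down'' coordinates. If $\bQ$ has $k\geq1$ spins up, the set of initial conditions attracted by $\bQ$ therefore has Hausdorff dimension at most $2(p-k)$.
\end{remark}

\section{Countable case}\label{sec:countable}

\subsection{Existence of solutions}

Let now $\mathcal{E}=\{e_j\}_{j\geq1}$. The distance
\[
\bd(\bX,\bX')=\sum_{j\geq1}2^{-j}|X_j-X_j'|
\]
makes $\Sf$ a complete metric space. For $N\geq1$, let $\uu^N$ be the truncated feedback \eqref{eq:control} with $p=N$ and $a_j=2^{-j}$. It is continuous and satisfies $|\uu^N|\leq1$.

Under $\uu^N$, the first $N$ spins form a closed system of the kind studied in Section~\ref{sec:finite}. Each of the other spins then solves a linear equation whose matrix is skew-symmetric and continuous in time. Hence every initial condition in $\Sf$ gives a unique solution $\bXi^N(\cdot)$ of the equations \eqref{eq:bloch}, which is defined for all times and stays in $\Sf$.

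\subsection{Asymptotic pointwise convergence to $\bX^-$}

We use the notion of convergence of \cite{CG}.

\begin{definition}
The sequence $\{\bXi^N\}_N$ converges asymptotically pointwise to $\bX^-$ if, for each $\epsilon>0$ and all sufficiently large $N$, there is a time $t(N,\epsilon)$ after which $\bd(\bXi^N(t),\bX^-)\leq\epsilon$.
\end{definition}

The next statement contains \cite[Theorem~3]{CG}. The passage from the finite to the countable case follows that paper.

\begin{theorem}\label{th:countable}
Let $\{e_j\}_{j\geq1}$ be pairwise distinct. There is a residual set $\mathcal{G}\subset\Sf$ of full measure such that, for every initial condition in $\mathcal{G}$, the solutions $\bXi^N$ associated with the feedbacks $\uu^N$ satisfy
\[
\limsup_{t\to+\infty}\bd(\bXi^N(t),\bX^-)\leq2^{1-N}\qquad\text{for all }N\geq1 .
\]
In particular, $\{\bXi^N\}_N$ converges asymptotically pointwise to $\bX^-$.
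\end{theorem}

\proof
Let $\mathcal{B}_N\subset(S^2)^N$ be the basin given by Theorem~\ref{th:finite} for the first $N$ spins and the weights $2^{-j}$. The set $\mathcal{G}_N=\mathcal{B}_N\times\prod_{j>N}S^2$ is open, dense and of full measure in $\Sf$. So $\mathcal{G}=\bigcap_N\mathcal{G}_N$ is residual and of full measure, and it is dense by Baire's theorem. For an initial condition in $\mathcal{G}$, the first $N$ components of $\bXi^N(t)$ tend to $(0,0,-1)$. The other components contribute at most $\sum_{j>N}2\cdot2^{-j}=2^{1-N}$ to the distance.
\eproof

\section{Conclusions}

Both stabilization theorems of \cite{CG} follow from the fact that the derivative of $H$ along the free precession is $|s(\eta)|^2-|\eta|^2$. The damping acts only through the sum $s(\eta)$, and this identity turns it into an estimate on all the components, for one solution as well as for the difference of two.

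The norm of $P$ is at least the inverse of the smallest gap between the frequencies. Our constants therefore degenerate when frequencies accumulate. Like \cite[Theorem~3]{CG}, Theorem~\ref{th:countable} concerns truncated feedbacks only, and we make no claim about convergence to $\bX^-$ under the feedback that involves all the spins of a countable ensemble.

\end{document}
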